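# PROPERLY EFFICIENT DUAL SOLUTIONS FOR QUADRATIC, STRONGLY CONVEX AND RELATED VECTOR VALUED PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weir's strong duality theorem asserts that, under convexity and a constraint qualification, a properly efficient solution of a vector valued program yields a properly efficient solution of its Wolfe dual. This is shown to fail even for linear programs. For a modified dual, in which the weights remain variable, the assertion is proved for linear programs and for smooth convex programs with strongly convex objectives and a Slater point. Under a constraint qualification and a necessary and sufficient growth condition, it is also proved for a class containing the convex quadratic and separable convex polynomial programs. Some nonconvex programs are covered under a boundedness assumption. Every convex quadratic program with bounded feasible set has a dual in Weir's sense, but a convex quartic program on a rectangle may have none.

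2020 *Mathematics subject classification*: primary 90C29; secondary 90C46.
*Keywords*: vector valued programming, proper efficiency, Wolfe duality, Mond–Weir duality.

## 1. Introduction

A program with $k$ objectives and $m$ constraints has the form

$(PV)$  minimize $f(x)$ subject to $g(x)\le 0$,

where $f:\mathbb R^n\to\mathbb R^k$ and $g:\mathbb R^n\to\mathbb R^m$ are assumed differentiable throughout. Its feasible set will be denoted by $F$. A point $x_0\in F$ is efficient if $x\in F$ and $f(x)\le f(x_0)$ imply $f(x)=f(x_0)$.

Geoffrion [6] called an efficient point properly efficient when its tradeoffs are bounded. For $d\in\mathbb R^k$ write
$$G(d)=\max\{0,d_1,\dots,d_k\},\qquad L(d)=G(-d).$$
In a maximization problem, a feasible point with objective value $z$ is properly efficient exactly when there is an $M$ such that
$$G(w-z)\le M\,L(w-z)$$
for all feasible objective values $w$. For minimization, $G$ and $L$ are interchanged.

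Weir [14] carried the scalar dual of Wolfe [15] over to $(PV)$ in the form

$(DV)$  maximize $f(u)+y^tg(u)e$ subject to
$$\nabla\lambda^tf(u)+\nabla y^tg(u)=0,\tag{1}$$
$$y\ge0,\quad\lambda>0,\quad\lambda^te=1,\tag{2}$$
where $e=(1,\dots,1)^t$. His main result [14, Theorem 2.5] states that, for convex $f$ and $g$, a properly efficient $x_0$ satisfying a constraint qualification gives a *properly efficient* point of $(DV)$ with value $f(x_0)$. For nonconvex programs, and for duals of the type introduced by Mond and Weir [11], he obtained efficient dual points.

The theory has since been extended in several directions. For efficient primal points, see Egudo [4]; for duals without a constraint qualification, see Egudo, Weir and Mond [5]. For general convex vector problems, see Boţ, Grad and Wanka [3], Boţ and Grad [2], and Grad and Pop [7]. In this general theory, strong duality leads from a properly efficient primal point to an *efficient* dual point.

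The proof of the stronger conclusion in [14] holds $\lambda$ fixed, although $\lambda$ is a variable of $(DV)$. We believe that reservations about such arguments have been expressed before (compare [3, Chapter 6]), and claim no priority for noticing the gap. We know of no earlier valid theorem giving a properly efficient dual point, with $\lambda$ ranging over all positive weights, for the classes of programs treated below.

In this paper we show that Weir's theorem is false as stated, and then prove its conclusion for a dual differing slightly from $(DV)$. The main result is Theorem 2.7. It assumes a constraint qualification and applies to convex functions that we call regular; these include quadratics, separable polynomials and, on bounded sets, $C^2$ functions with positive definite Hessian. It characterizes proper efficiency of the dual solution by one growth condition. Theorem 2.8 needs no growth condition and allows arbitrary convex constraints, provided that the objectives are strongly convex, the gradients are locally Lipschitz and Slater's condition holds.

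Section 3 strengthens "efficient" to "properly efficient" for a class of nonconvex programs under a boundedness assumption. Section 4 determines, without a constraint qualification, which convex quadratic or separable polynomial programs have any dual in Weir's sense. We do not cover all convex programs, and Section 5 shows that no choice of dual could do so.

## 2. Duality for convex programs

We first recall the notion of duality in [14] and the standard facts that will be needed.

DEFINITION. A maximization problem with objective values in $\mathbb R^k$ is a *dual* for $(PV)$ if the following hold.

(i) (Weak Duality). There is no $x\in F$ and feasible objective value $w$ with $f(x)\le w$ and $f(x)\ne w$.

(ii) (Strong Duality). For every properly efficient point $x_0$ of $(PV)$, the maximization problem has a properly efficient point with value $f(x_0)$.

*Slater's condition* will mean that some feasible point satisfies every nonaffine constraint strictly. A *constraint qualification* at $x_0$ will mean the Kuhn–Tucker constraint qualification [10] or, for convex programs, Slater's condition. The next lemma is due to Geoffrion [6]; for the case of Slater's condition in (ii), combine (i) with [12, Theorems 28.2 and 28.3].

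LEMMA 2.1. (i) *A minimizer of $\lambda^tf$ on $F$, with $\lambda>0$, is properly efficient. If $f$ and $g$ are convex, every properly efficient point arises in this way.*

(ii) *If $x_0$ is properly efficient and satisfies a constraint qualification, then there are $\lambda^0,y^0$ such that $(x_0,\lambda^0,y^0)$ satisfies* (1) *and* (2) *and $y^0_jg_j(x_0)=0$ for all $j$.*

A linear program with nonempty bounded feasible set has properly efficient points, and these satisfy a constraint qualification. The following result therefore contradicts [14, Theorem 2.5].

THEOREM 2.2. *Let $f$ and $g$ be affine, let $F$ be nonempty and bounded, and suppose that some difference $f_i-f_j$ is nonconstant. Then $(DV)$ has no properly efficient point.*

PROOF. Write $f(x)=Cx+c$ and $g(x)=Ax-a$. Choose $h$ so that $Ch$ is not a multiple of $e$, and let $(Ch)_p$ be its least component. Then $d=Ch-(Ch)_pe$ is nonnegative and nonzero.

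Let $e^p$ be the $p$th unit vector. Both $f_p$ and $e^tf/k$ attain their minima on $F$, so there are $y',y''\ge0$ with
$$C^te^p+A^ty'=0,\qquad C^te/k+A^ty''=0.$$
For $s\ge1$ put
$$\lambda=(1-1/s)e^p+e/(sk),\qquad y=(1-1/s)y'+y''/s.$$
Then $(sh,\lambda,y)$ is feasible for $(DV)$. Since $y^tAh=-\lambda^tCh=-(Ch)_p-e^td/(sk)$, its objective value is
$$w(s)=sd+c-(e^td/k+y^ta)e=sd+O(1).$$
For any fixed $z$, therefore, $G(w(s)-z)\to\infty$ as $s\to\infty$, while $L(w(s)-z)$ stays bounded. ∎

REMARK 2.3. For convex programs, proper efficiency of the dual solution is easily obtained by fixing $\lambda$, or by requiring $\lambda\ge\delta e$ for some $\delta>0$. Part of the primal solution set may then be lost. For the objectives $x^2$ and $(x-1)^2$, for instance, each properly efficient point $x\in(0,1)$ has only the weight $(1-x,x)^t$. Our task is to bound the dual tradeoffs when the weights approach zero.

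For $0\le\theta<1$ and $U\subseteq\mathbb R^n$, we associate with $(PV)$ the problem

$(DV_\theta)$  maximize $f(u)+\theta\,y^tg(u)e$ subject to (1), (2), $u\in U$ and
$$y_jg_j(u)\ge0,\qquad j=1,\dots,m.\tag{3}$$

Let $D$ be the set of those $u$ that occur in feasible points $(u,\lambda,y)$ of $(DV_\theta)$. It does not depend on $\theta$. When $\theta=0$ and $U=\mathbb R^n$, this is the Mond–Weir type dual $(DEV)$ of [14] in which each constraint forms a group by itself. Example 5.2 will show that both (3) and $\theta<1$ are needed.

THEOREM 2.4. (Weak Duality). *Let $f$ and $g$ be convex. Then weak duality holds between $(PV)$ and $(DV_\theta)$. Moreover, let $x\in F$, let $(u,\lambda,y)$ be feasible for $(DV_\theta)$ with value $w$, and put $d=f(u)-f(x)$. Then*
$$\begin{aligned}G(d)&\le G(w-f(x))\le G(d)+\theta L(d),\\(1-\theta)L(d)&\le L(w-f(x))\le L(d).\end{aligned}\tag{4}$$

PROOF. By (1), $u$ minimizes the convex function $\lambda^tf+y^tg$. Together with (3) this gives
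$$0\le y^tg(u)\le-\lambda^td+y^tg(x)\le-\lambda^td\le L(d).\tag{5}$$
Hence $\lambda^t(w-f(x))\le0$, and weak duality follows from $\lambda>0$. Also $w-f(x)=d+se$ with $0\le s\le\theta L(d)$, which gives (4). ∎

We now describe the functions to which the main theorem applies. All norms are Euclidean.

DEFINITION. A function $\phi:\mathbb R^n\to\mathbb R$ is *regular at $x_0$ on* $S\subseteq\mathbb R^n$ if it has a representation
$$\phi(x_0+h)=\phi(x_0)+c^th+\sum_r b_r(A_rh)\qquad(h\in\mathbb R^n)\tag{6}$$
with the following properties. The sum is finite and possibly empty, the $A_r$ are matrices, and the $b_r$ are differentiable real functions with $b_r(0)=0$. Further, there is an $\eta>0$ such that, for all $r$ and all $\xi\in A_r(S-x_0)$,
$$b_r(\xi)\ge0,\qquad \xi^t\nabla b_r(\xi)-b_r(\xi)\ge\eta\,|\xi|\,|\nabla b_r(\xi)|.\tag{7}$$

We call $\phi$ *globally regular* if it is regular at every point on $\mathbb R^n$, and *locally regular* if it is regular at every point on every bounded set. A vector function has one of these properties if all its components do.

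Condition (7) is a one-point relative of the $\delta$-monotonicity studied by Kovalev [9]. It is imposed on the separate terms of (6), and not on their sum.

LEMMA 2.5. *The globally regular functions and the locally regular functions are each closed under nonnegative linear combinations and affine substitutions.*

(i) *Affine functions, convex polynomials of one variable, and the functions $|x|^\nu$ with $\nu>1$ are globally regular. Hence so are all convex quadratics and all separable convex polynomials.*

(ii) *Convex real analytic functions of one variable, and $C^2$ functions with everywhere positive definite Hessian, are locally regular.*

PROOF. Representations (6) can be added and multiplied by nonnegative constants. Under a substitution $x\mapsto Bx+a$, the matrix $A_r$ is replaced by $A_rB$ and $c$ by $B^tc$. This proves the closure properties. An affine function is represented with an empty sum. A convex quadratic is an affine function plus a sum of squares of linear forms.

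Every remaining nonaffine function $\psi$ to be treated is strictly convex and $C^1$. Use the single term
$$b(\xi)=\psi(x_0+\xi)-\psi(x_0)-\xi^t\nabla\psi(x_0).$$
For $\xi\ne0$, strict convexity gives $0<b(\xi)<\xi^t\nabla b(\xi)$. Thus
$$Q(\xi)=\frac{\xi^t\nabla b(\xi)-b(\xi)}{|\xi|\,|\nabla b(\xi)|}$$
is continuous and positive for $\xi\ne0$. It remains to bound $Q$ away from zero as $\xi\to0$ and, in (i), as $|\xi|\to\infty$.

If $\psi$ is $C^2$ near $x_0$ with positive definite Hessian $W$ at $x_0$, then
$$b(\xi)=\tfrac12\xi^tW\xi+o(|\xi|^2),\qquad\nabla b(\xi)=W\xi+o(|\xi|),$$
so $\liminf_{\xi\to0}Q(\xi)>0$. This also covers $|x|^\nu$ at $x_0\ne0$; at $x_0=0$ that function has $Q\equiv1-1/\nu$. For an analytic function of one variable, $b$ vanishes at $0$ to a finite order $\nu\ge2$, and $Q(\xi)\to1-1/\nu$ as $\xi\to0$.

Finally, both for a convex polynomial of one variable of degree $\nu\ge2$ and for $|x|^\nu$, the leading terms give $Q(\xi)\to1-1/\nu$ as $|\xi|\to\infty$. ∎

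The next lemma is the main step. Its constant does not depend on $\lambda$ or $y$, and it requires neither convexity nor a constraint qualification.

LEMMA 2.6. *Let $x_0\in F$, and let $f$ and $g$ be regular at $x_0$ on $D$. For every $\ell_0>0$ there is an $M$ such that*
$$G(f(u)-f(x_0))\le M\,L(f(u)-f(x_0))\tag{8}$$
*for all $u\in D$ with $L(f(u)-f(x_0))\le\ell_0$. If $f$ and $g$ are affine, a single $M$ serves for all $u\in D$.*

PROOF. We shall modify $u-x_0$ to obtain a direction in which no function occurring in (1) has a negative derivative at $u$.

Fix representations (6) of all the $f_i$ and $g_j$, with a common $\eta\le1$, and put $\varepsilon=\eta/4$. List all the linear maps $h\mapsto c^th$ and $h\mapsto A_rh$ in these representations as $T_1,\dots,T_N$. For $\tau\ge0$ define
$$\omega(\tau)=\tau+\sum_r\max_{|\xi|\le\tau}|b_r(\xi)|,$$
where the sum runs over the terms of all the representations. The function $\omega$ is nondecreasing and $\omega(0)=0$. Since each $b_r$ is differentiable and vanishes at $0$, the ratio $\omega(\tau)/\tau$ is bounded on each bounded interval $(0,\tau^*]$.

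For $I\subseteq\{1,\dots,N\}$, let $P_I$ be the orthogonal projection onto $\bigcap_{i\in I}\ker T_i$. On the orthogonal complement of this subspace, $\max_{i\in I}|T_ih|$ is a norm. There are only finitely many sets $I$, so there is an $H\ge1$ such that
$$|T_l(h-P_Ih)|\le H\max_{i\in I}|T_ih|\qquad\text{for all }l,\ I,\ h.\tag{9}$$
For empty $I$, the projection is the identity and the maximum is taken to be zero.

Now let $(u,\lambda,y)$ be feasible for $(DV_\theta)$, and put $h=u-x_0$ and $\ell=L(f(u)-f(x_0))$. Define
$$\tau_0=\ell,\qquad\tau_{p+1}=H\omega(\tau_p)/\varepsilon\quad(p=0,\dots,N).$$
The $N+1$ intervals $(\tau_p,\tau_{p+1}]$ are pairwise disjoint, and are empty if $\ell=0$. Hence one of them contains none of the $N$ numbers $|T_ih|$. Let $\tau$ be its left endpoint.

Call $T_i$ *small* if $|T_ih|\le\tau$, and *large* otherwise. Let $I$ index the small maps, and put $v=P_Ih$. Then $Tv=0$ for every small $T$. A large $T$ satisfies $|Th|>H\omega(\tau)/\varepsilon$, so by (9)
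$$|T(v-h)|\le H\tau\le\varepsilon|Th|,\qquad\omega(\tau)\le\varepsilon|Th|.\tag{10}$$

Call $\phi$ *relevant* if it is one of the $f_i$, or a $g_j$ with $y_j>0$. In the latter case $g_j(u)\ge0\ge g_j(x_0)$ by (3). Thus every relevant $\phi$ satisfies
$$\Delta:=\phi(u)-\phi(x_0)\ge-\ell\ge-\tau.\tag{11}$$
We claim that, for every relevant $\phi$,
$$v^t\nabla\phi(u)\ge0,\quad\text{with equality only if }\Delta\le\omega(\tau).\tag{12}$$

In the representation of $\phi$, let $\beta\ge0$ be the sum of the terms $b_r(A_rh)$ for which $A_r$ is large. The other terms $b_r(A_rh)$ total at most $\omega(\tau)-\tau$, so
$$\Delta\le c^th+\beta+\omega(\tau)-\tau.\tag{13}$$
If $A_r$ is large and $\xi=A_rh$, then
$$\begin{aligned}(A_rv)^t\nabla b_r(\xi)&\ge\xi^t\nabla b_r(\xi)-\varepsilon|\xi||\nabla b_r(\xi)|&&\text{(by (10))}\\&\ge b_r(\xi)+3\varepsilon|\xi||\nabla b_r(\xi)|&&\text{(by (7))}\\&\ge(1+3\varepsilon)b_r(\xi).\end{aligned}$$
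The last step uses $b_r(\xi)\le\xi^t\nabla b_r(\xi)\le|\xi||\nabla b_r(\xi)|$. If $A_r$ is small, then $A_rv=0$. Differentiating (6) therefore gives
$$v^t\nabla\phi(u)\ge c^tv+(1+3\varepsilon)\beta.\tag{14}$$

There are three cases.

*Case 1: $c^t$ is small.* Then $c^tv=0$, so the right side of (14) is nonnegative. If $v^t\nabla\phi(u)=0$, then $\beta=0$, and (13) with $c^th\le\tau$ gives $\Delta\le\omega(\tau)$.

*Case 2: $c^t$ is large and $c^th>0$.* By (10), $c^tv\ge(1-\varepsilon)c^th>0$. Hence $v^t\nabla\phi(u)>0$.

*Case 3: $c^t$ is large and $c^th=-a<0$.* By (11), (13) and (10),
$$\beta\ge a-\omega(\tau)\ge(1-\varepsilon)a,\qquad c^tv\ge-(1+\varepsilon)a.$$
Since $\varepsilon\le1/4$, inequality (14) gives
$$v^t\nabla\phi(u)\ge\big[(1+3\varepsilon)(1-\varepsilon)-(1+\varepsilon)\big]a=\varepsilon(1-3\varepsilon)a>0.$$

This proves (12). Multiplying (1) by $v^t$ gives
$$\sum_i\lambda_i\,v^t\nabla f_i(u)+\sum_{j:\,y_j>0}y_j\,v^t\nabla g_j(u)=0.$$
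All the terms are nonnegative, so all vanish. Since $\lambda>0$, it follows from (12) that
$$G(f(u)-f(x_0))\le\omega(\tau)\le\omega(\tau_N).$$

As a function of $\ell$, the number $\omega(\tau_N)$ is a fixed finite composition of positive multiples of $\omega$. It is therefore at most $M\ell$ on $[0,\ell_0]$, for some $M$. If $f$ and $g$ are affine, take all sums in (6) empty. Then $\omega(\tau)=\tau$, and $M=(H/\varepsilon)^N$ serves for every $\ell$. ∎

For $R>0$ put
$$U_R=\{u\in\mathbb R^n:\ G(f(u))\le R\,(1+L(f(u)))\}.$$
Subtracting $f(x_0)$ from $f(u)$ changes $G$ and $L$ by at most $\max_i|f_i(x_0)|$. Hence a set $S$ lies in some $U_R$ if and only if, for some $R'$,
$$G(f(u)-f(x_0))\le R'\,\big(1+L(f(u)-f(x_0))\big)\qquad\text{for all }u\in S.\tag{15}$$

THEOREM 2.7. (Strong Duality). *Let $f$ and $g$ be convex and let $0\le\theta<1$. Suppose that $x_0\in U$ is properly efficient for $(PV)$ and satisfies a constraint qualification. Then $(DV_\theta)$ has an efficient point $(x_0,\lambda^0,y^0)$ with value $f(x_0)$.*

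*If $f$ and $g$ are regular at $x_0$ on $D$, this point is properly efficient if and only if $D\subseteq U_R$ for some $R$. In particular, it is properly efficient in each of the following cases:*

(a) *$f$ and $g$ are affine;*

(b) *$f$ and $g$ are locally regular, and either $U$ is bounded or every set $\{x:f_i(x)\le f_i(x_0)\}$ is bounded;*

(c) *$f$ and $g$ are globally regular, and $U=U_R$ for some $R$.*

PROOF. Lemma 2.1(ii) gives a feasible point $(x_0,\lambda^0,y^0)$ of $(DV_\theta)$ with value $f(x_0)$. It is efficient by Theorem 2.4. By (4) and $\theta<1$, it is properly efficient if and only if (8) holds on all of $D$ for some $M$.

If (8) holds on $D$, then so does (15), and $D\subseteq U_R$ for some $R$. Conversely, suppose that (15) holds on $D$. Where $L(f(u)-f(x_0))\ge1$, it gives (8) with $M=2R'$. Lemma 2.6 with $\ell_0=1$ gives (8) on the rest of $D$. This proves the equivalence.

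In case (a), Lemma 2.6 gives (8) on $D$ directly. In case (b), note that by (5) each $u\in D$ satisfies $f_i(u)\le f_i(x_0)$ for some $i$. So $D$ is bounded under either hypothesis. It follows that $f$ and $g$ are regular at $x_0$ on $D$, and that $D\subseteq U_R$ for large $R$. Case (c) is immediate from $D\subseteq U$. ∎

When the objectives are strongly convex, the constraints need not be regular.

THEOREM 2.8. (Strong Duality). *Let every $f_i$ be strongly convex and every $g_j$ convex, all with locally Lipschitz gradients, and let Slater's condition hold. Then $(DV_\theta)$, with $U=\mathbb R^n$ and $0\le\theta<1$, is a dual for $(PV)$.*

*It remains a dual if $\lambda>0$ is relaxed to $\lambda\ge0$. In that case every efficient point $x_0$ of $(PV)$, proper or not, gives a properly efficient dual point with value $f(x_0)$.*

PROOF. Allow $\lambda\ge0$, and enlarge $D$ accordingly. Inequalities (4) and (5) remain valid. We first prove (8) on all of $D$, for an arbitrary $x_0\in F$.

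The $f_i$ have bounded level sets, so $D$ is bounded by (5). Let $K$ be a common Lipschitz constant of the $f_i$, $\nabla f_i$ and $\nabla g_j$ on a ball containing $D$ and $x_0$. Let $\sigma>0$ be such that every $f_i-\frac\sigma2|\cdot|^2$ is convex.

If $\hat x$ is a Slater point, (5) gives
$$-y^tg(\hat x)\le\lambda^t(f(\hat x)-f(u)).$$
Hence there is a constant $Y$ such that $1+\sum y_j\le Y$ at every dual feasible point, the sum being over the nonaffine constraints.

Take such a point $(u,\lambda,y)$. Define $h$, $\ell$ and the relevant functions as in Lemma 2.6, and put $\Lambda=\lambda^tf+y^tg$. This function is strongly convex with modulus $\sigma$ and is minimized at $u$. Thus
$$\tfrac\sigma2|h|^2\le\Lambda(x_0)-\Lambda(u)\le\lambda^t(f(x_0)-f(u))\le\ell.$$
Every relevant $\phi$ therefore satisfies
$$h^t\nabla\phi(x_0)\ge\phi(u)-\phi(x_0)-\tfrac K2|h|^2\ge-(1+K/\sigma)\ell.$$

By Hoffman's theorem [8], the distance from a point to the solution set of a consistent system of linear inequalities is at most a constant times the largest violation at that point. Apply this to the system
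$$v^t\nabla\phi(x_0)\ge0\qquad(\phi\text{ relevant}),$$
which has the solution $v=0$. Only finitely many such systems can occur. So there is a solution $v$ with $|v-h|\le K_1\ell$, where $K_1$ does not depend on $(u,\lambda,y)$.

Since $\nabla\Lambda(u)=0$ and $v^t\nabla\Lambda(x_0)\ge0$,
$$0\ge v^t\big(\nabla\Lambda(u)-\nabla\Lambda(x_0)\big)\ge\sigma|h|^2-K_1\ell\,KY|h|.$$
Here the affine constraints contribute nothing to the difference of gradients. Hence $|h|\le KK_1Y\ell/\sigma$. As $G(f(u)-f(x_0))\le K|h|$, inequality (8) follows.

By (4), for each $x_0\in F$ there is now an $M'$ such that
$$G(w-f(x_0))\le M'L(w-f(x_0))$$
for all dual values $w$. This gives weak duality. It also shows that every dual feasible point with value $f(x_0)$ is properly efficient, whether the weights are required to be positive or only nonnegative.

If $x_0$ is properly efficient, Lemma 2.1(ii) supplies such a point with $\lambda^0>0$. If $x_0$ is merely efficient, separate the convex sets $f(F)+\mathbb R^k_+$ and $f(x_0)-\operatorname{int}\mathbb R^k_+$. This shows that $x_0$ minimizes $(\lambda^0)^tf$ on $F$ for some $\lambda^0\ge0$ with $e^t\lambda^0=1$. Slater's condition then supplies $y^0$. ∎

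REMARK 2.9. (i) By Theorem 2.7(a), $(DV_\theta)$ with $U=\mathbb R^n$ is a dual for every linear program, in contrast with Theorem 2.2.

(ii) Theorem 2.8 applies to any convex program with locally Lipschitz gradients and a Slater point once $\delta|x|^2$ is added to each objective, however small $\delta>0$ may be.

## 3. Duality for nonconvex programs

The nonconvex theorems of [14] give only an efficient dual point. Since Lemma 2.6 does not use convexity, it yields proper efficiency for a class of nonconvex programs as well. In this section $\theta=0$. The first result is a special case of [14, Theorem 3.6].

THEOREM 3.1. (Weak Duality). *If every $f_i$ is pseudoconvex and every $g_j$ is quasiconvex, then weak duality holds between $(PV)$ and $(DV_0)$.*

PROOF. Suppose that $x\in F$, that $(u,\lambda,y)$ is dual feasible, and that $f(x)\le f(u)$ with $f(x)\ne f(u)$. Pseudoconvex functions are quasiconvex [10], so $(x-u)^t\nabla f_i(u)\le0$ for all $i$. By pseudoconvexity the inequality is strict for some $i$. If $y_j>0$, then $g_j(x)\le0\le g_j(u)$, so $(x-u)^t\nabla g_j(u)\le0$. These inequalities contradict (1). ∎

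Call a differentiable function $\phi$ *regularizable* if, for every $x_0$ and every bounded $S$, there is a $C^1$ function $\chi:\mathbb R\to\mathbb R$ with $\chi'>0$ such that $\chi\circ\phi$ is regular at $x_0$ on $S$. Locally regular functions are regularizable. Further examples come from the classical exponential convexification; see Avriel, Diewert, Schaible and Zang [1].

LEMMA 3.2. *Let $\phi$ be $C^2$, and suppose that $\zeta^t\nabla^2\phi(x)\zeta>0$ whenever $\zeta\ne0$ and $\zeta^t\nabla\phi(x)=0$. Then $\phi$ is pseudoconvex and regularizable.*

PROOF. Let $B$ be a closed ball containing $S$ and $x_0$. The set of pairs $(x,\zeta)$ with $x\in B$, $|\zeta|=1$ and $\zeta^t\nabla^2\phi(x)\zeta\le0$ is compact. On it, $|\zeta^t\nabla\phi(x)|$ is bounded away from zero. Hence, for large $\rho>0$, the Hessian
$$\rho\exp(\rho\phi)\big(\nabla^2\phi+\rho\nabla\phi\nabla\phi^t\big)$$
of $\exp(\rho\phi)$ is positive definite on $B$.

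The argument with $Q$ in Lemma 2.5, applied on $B-x_0$, shows that $\exp(\rho\phi)$ is regular at $x_0$ on $B$. Also, convexity of $\exp(\rho\phi)$ on $B$ makes $\phi$ pseudoconvex on $B$, and $B$ may be arbitrarily large. ∎

THEOREM 3.3. (Strong Duality). *Let every $f_i$ be pseudoconvex and every $g_j$ quasiconvex, and let all these functions be regularizable. Suppose that $x_0\in U$ is properly efficient for $(PV)$ and satisfies the Kuhn–Tucker constraint qualification. If $U$ is bounded, or every set $\{x:f_i(x)\le f_i(x_0)\}$ is bounded, then $(DV_0)$ has a properly efficient point $(x_0,\lambda^0,y^0)$ with value $f(x_0)$.*

PROOF. Lemma 2.1(ii) gives the feasible point, so it suffices to prove (8) on $D$. By Theorem 3.1, each $u\in D$ has $f_i(u)\le f_i(x_0)$ for some $i$. Hence $D$ is bounded under either hypothesis.

Choose transforms $\tilde f_i=\chi_i\circ f_i$ and $\tilde g_j=\psi_j\circ g_j$ that are regular at $x_0$ on $D$. Subtracting constants, we may assume that $\psi_j(0)=0$. Then $\tilde g_j$ has the same sign as $g_j$, and each gradient is multiplied by a positive factor. Rescaling and renormalizing the multipliers shows that the transformed program has the same sets $F$ and $D$.

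Since $\tilde f(D)$ is bounded, Lemma 2.6 gives (8) for $\tilde f$ on all of $D$. By the mean value theorem there are constants $0<\kappa_-\le\kappa_+$ such that, for $u\in D$,
$$\tilde f_i(u)-\tilde f_i(x_0)=\kappa_i(u)\big(f_i(u)-f_i(x_0)\big),\qquad\kappa_-\le\kappa_i(u)\le\kappa_+.$$
Thus (8) holds for $f$, with $M$ replaced by $M\kappa_+/\kappa_-$. ∎

## 4. Existence of a dual

We now ask whether $(PV)$ has a dual of any form, and assume no constraint qualification.

Suppose that $g$ is convex and real analytic, and that $F$ is nonempty. Form a new constraint function $\hat g$ by deleting each $g_j$ that vanishes identically on $F$, and adding pairs of affine inequalities that describe the affine hull of $F$. This reduction goes back to Rockafellar [13]; see [5] for related multiobjective duals.

LEMMA 4.1. *Under these assumptions $F=\{x:\hat g(x)\le0\}$, and $\hat g$ satisfies Slater's condition.*

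PROOF. A deleted $g_j$ vanishes on a nonempty relatively open subset of the affine hull of $F$. Being analytic, it vanishes on the whole affine hull. This gives the first assertion.

Let $\hat x$ lie in the relative interior of $F$. If $g_j(\hat x)=0$, then $g_j$ attains its maximum over $F$ at $\hat x$, and so is constant on $F$ [12, Theorem 32.1]. Hence every retained $g_j$ is negative at $\hat x$. ∎

THEOREM 4.2. *Let $f$ and $g$ be convex and globally regular, with $g$ real analytic and $F$ nonempty. In particular, each component may be a convex quadratic or a separable convex polynomial. Let $E$ be the set of properly efficient points of $(PV)$. Then the following are equivalent:*

(a) *$(PV)$ has a dual;*

(b) *$E\subseteq U_R$ for some $R$;*

(c) *for all sufficiently large $R$ and all $\theta\in[0,1)$, the problem $(DV_\theta)$ formed with $\hat g$ and $U=U_R$ is a dual for $(PV)$.*

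PROOF. Assume (a). If $E$ is empty, (b) is trivial, so let $x_0\in E$. Every point of $f(E)$ is a value of the dual, and $f(x_0)$ is a properly efficient value. Hence (8), and with it (15), holds for all $u\in E$. This gives (b).

Assume (b), and take any $R$ with $E\subseteq U_R$. The function $\hat g$ is convex and globally regular. By Lemma 4.1, Theorem 2.4 gives weak duality, and Theorem 2.7(c) applies at every $x_0\in E$. This gives (c), which clearly implies (a). ∎

COROLLARY 4.3. *Let $f$ and $g$ be convex and locally regular, with $g$ real analytic and $F$ nonempty and bounded. Then $(DV_\theta)$, formed with $\hat g$, any $\theta\in[0,1)$ and any bounded $U\supseteq F$, is a dual for $(PV)$.*

PROOF. Apply Lemma 4.1 and Theorems 2.4 and 2.7(b). ∎

## 5. Examples

EXAMPLE 5.1. The growth condition can fail for quadratic programs. The problem
$$\text{minimize }(x,x^2)^t\text{ subject to }x\le0$$
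is used in [14, Section 5] to illustrate strong duality. Every $x_0<0$ is properly efficient, since it minimizes $-2x_0f_1+f_2$. However,
$$\frac{G(f(x))}{1+L(f(x))}=\frac{x^2}{1+|x|}$$
is unbounded for $x<0$. By Theorem 4.2, this problem has no dual at all.

EXAMPLE 5.2. Both changes made to $(DV)$ are needed. First consider
$$\text{minimize }(x+x^2,\ 2x+x^2)^t\text{ subject to }-x\le0.$$
The hypotheses of Theorem 2.8 hold, and $x_0=0$ is properly efficient with value $0$. For $0<\delta<1/2$, the point
$$u=-\delta,\qquad\lambda=(\delta,1-\delta)^t,\qquad y=2-3\delta$$
satisfies (1), (2) and (3). With $\theta=1$ its value is $(\delta-2\delta^2,\,-2\delta^2)^t$, for which $G/L\to\infty$ as $\delta\to0$. Thus $\theta=1$ cannot be allowed, even when (3) is imposed.

Next consider
$$\text{minimize }(x_1,x_2)^t\text{ subject to }-x_1\le0,\ -x_2\le0,$$
for which the origin is properly efficient. For $0<\delta<1$ take
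$$u=(-\delta,1-\delta)^t,\qquad y=\lambda=(1-\delta,\delta)^t.$$
Then (1) and (2) hold and $y^tg(u)=0$. The dual value is $u$ for every $\theta$, and $G(u)/L(u)=(1-\delta)/\delta$ is unbounded. Thus (3) can neither be omitted nor be weakened to the usual Mond–Weir constraint $y^tg(u)\ge0$.

EXAMPLE 5.3. Regularity cannot be omitted, even for polynomials on a compact feasible set. On $\mathbb R^2$ let
$$q(x)=x_1^2-x_1^2x_2+(x_1^2+x_2^2)^2.$$
Its Hessian is
$$\begin{pmatrix}2-2x_2+4|x|^2&-2x_1\\-2x_1&4|x|^2\end{pmatrix}+8xx^t.$$
The first matrix has leading entry at least $7/4$ and determinant at least $7|x|^2-4x_1^2\ge0$. Hence $q$ is convex. Since $q$ and $\nabla q$ vanish at the origin, $q\ge0$. Consider
$$\text{minimize }(q(x)+x_1,\ -x_1,\ x_2)^t\text{ subject to }-1\le x_1\le1,\ 0\le x_2\le1.$$
The origin minimizes $f_1+f_2+f_3=q+x_2$ on $F$, so it is properly efficient, with value $0$.

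For $0<\delta\le1/8$ let $u=(\delta^4,\delta^3)^t\in F$. The partial derivatives of $q$ at $u$ are
$$q_1=2u_1(1-u_2)+4u_1|u|^2>0,\qquad q_2=-\delta^8(1-4\delta-4\delta^3)<0.$$
The convex function $f_1+(1+q_1)f_2-q_2f_3$ has positive weights and is stationary at $u$. By Lemma 2.1(i), $u$ is properly efficient. Any dual must therefore take the value
$$f(u)=(q(u)+\delta^4,\ -\delta^4,\ \delta^3)^t.$$
Since $G(f(u))/L(f(u))\ge1/\delta$, the value $0$ cannot be properly efficient in that dual. This program thus has no dual, although Slater's condition holds.

A convex polynomial on $\mathbb R^n$ of degree at most three is quadratic or affine. By Corollary 4.3, four is therefore the least degree at which a convex polynomial program with bounded feasible set can fail to have a dual.
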